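\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Housing Problem with a Continuum of Houses: Lotteries and the Limits of Afriat's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland and Galichon deduced from Afriat's theorem that every Pareto efficient allocation of finitely many houses is supported by prices and minimizes a positively weighted sum of costs. This paper asks how far these two conclusions extend to a continuum of houses. The first holds, up to a null set, for continuous costs on compact metric spaces. For the second, let houses have a density bounded away from zero on a cube, and let costs have positive, uniformly Lipschitz partial derivatives. Then the conclusion holds if and only if all agents rank the houses identically. In every other such market, some competitive equilibrium is Pareto dominated by a lottery. The dichotomy for lotteries persists when Lipschitz continuity is weakened to Osgood's condition, and it fails for every concave modulus of continuity that violates this condition.
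\end{abstract}

{\footnotesize\noindent\textbf{JEL codes}: primary C78, secondary D11, D61.\\
Keywords: Afriat's theorem, indivisible allocations, lotteries, optimal transport.}

\section{Introduction}

Ekeland and Galichon (2013) observed that the revealed preference problem of Afriat (1967) and the housing problem of Shapley and Scarf (1974) rest on the same inequalities. They drew two conclusions for a market with $n$ individuals and $n$ houses.

\begin{itemize}
\item The first is a second welfare theorem: every Pareto efficient allocation is a no-trade equilibrium at suitable prices.
\item The second is a link with optimal assignment: every Pareto efficient allocation minimizes a sum of individual costs with positive weights. In particular, no lottery over the houses can lower somebody's expected cost without raising somebody else's.
\end{itemize}

Neither statement restricts preferences. Since optimal assignment has a continuous counterpart in optimal transport, one may expect both to extend to smooth markets with a continuum of houses. The first does (Theorem \ref{welfare}). Our main result is that the second essentially does not.

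Let houses be described by characteristics with a density bounded away from zero on a cube, and let costs have positive, uniformly Lipschitz partial derivatives in these characteristics. We show that \emph{unless all agents rank the houses in the same way, some competitive equilibrium is Pareto dominated by a lottery} (Theorem \ref{main}). Any disagreement suffices, however small it is and whichever houses it concerns. The link with optimal assignment thus survives only in the markets where every allocation is efficient.

We also find the exact regularity needed when the ranking is common. Lipschitz marginal costs guarantee weights, Osgood's condition guarantees that lotteries do not help, and neither condition on the modulus of continuity can be relaxed (Theorem \ref{sharp}). Finally, if marginal rates of substitution differ at the best house, as they do for heterogeneous linear costs, then dominated equilibria approximate the payoffs of every efficient allocation, and the lottery can strictly benefit almost everybody (Theorem \ref{dense}).

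The lottery works like a chain letter. Each group of owners accepts a risk of moving to worse houses in return for a smaller chance of moving to better ones. When two tastes alternate along the chain, the compensation required falls geometrically. In a finite market the last group cannot be compensated, but in a continuum there need be no last group. Most of the work lies in fitting such a chain into an efficient allocation when the distributions of agents and houses are prescribed.

\bigskip

It is classical that Afriat's inequalities may have no solution for infinite data. De Finetti (1949) and Fenchel (1953) found convex preferences with no concave representation; see also Kannai (1977). Reny (2015) proved that cyclical consistency still characterizes rationalizability of infinite consumer data, and gave examples with no concave rationalization. Levin (2005) characterized concave rationalization by transport duality, and Kolesnikov, Kudryavtseva and Nagapetyan (2013) treated homogeneous rationalization of continuous data as a transport problem. These works start from a given preference or data set, which here corresponds to a single allocation. We start from a given market, and we obtain an actual Pareto improvement, which is strictly stronger than the absence of weights. Gains from lotteries are familiar in other economies with indivisibilities (Shell and Wright 1993). In finite assignment problems a mixture of efficient allocations can be dominated (Bogomolnaia and Moulin 2001), but a single efficient allocation cannot. Our infinite chain is akin to the inefficiency of overlapping generations (Shell 1971), although our market is static and has finite mass.

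Section 2 sets up the model, extends the welfare theorem and states the main result. Section 3 proves it. Section 4 treats the sharpness of the assumptions and the extent of the failure.

\section{Revealed preference and the continuous housing problem}

\subsection{Efficient allocations and lotteries}

A \emph{market} consists of compact metric spaces $X$ of types and $Y$ of houses, Borel probability measures $\alpha$ on $X$ and $\beta$ on $Y$, and a continuous cost $c(x,y)$. We take $X=\supp\alpha$. An \emph{allocation} is a probability measure $\mu$ on $Z=X\times Y$ with marginals $\alpha$ and $\beta$. A point $i=(x_i,y_i)$ of $Z$ is an \emph{individual}, and we put
\[
R_{ij}=c(x_i,y_j)-c(x_i,y_i).
\]
When $c(x,y)=x\cdot y$, one may also read $\mu$ as a distribution of observed prices and bundles. Then $R_{ij}\le0$ is the direct revealed preference relation.

A \emph{trade} is a probability measure $\gamma$ on $Z\times Z$ with both marginals equal to $\mu$; the pair $(i,j)$ means that $i$ receives the house of $j$. A measure whose two marginals equal the same $\mu_0\le\mu$ is regarded as a trade by adding $\mu-\mu_0$ on the diagonal. The expected change in the cost of $i$ is
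\[
\bar R_\gamma(i)=\int R_{ij}\,\gamma(dj\mid i).
\]

\begin{definition}
An allocation is \emph{efficient} if no trade has $\int R\,d\gamma<0$ and $R\le0$ $\gamma$-almost everywhere. It is \emph{dominated by a lottery} if some trade has $\int R\,d\gamma<0$ and $\bar R_\gamma\le0$ $\mu$-almost everywhere, and it is \emph{lottery-proof} otherwise.
\end{definition}

An allocation is a \emph{weighted optimum} if there is a $\mu$-integrable $\lambda>0$ with
\begin{equation}
\min_\gamma\int\lambda_iR_{ij}\,d\gamma=0.\tag{WEIGHTS}
\end{equation}
The weight may depend on both the type and the house. A sufficient condition is that there be bounded Borel functions $v$ and $\lambda>0$ such that, for all $i,j$ in a set of full measure,
\begin{equation}
v_j-v_i\le\lambda_iR_{ij}.\tag{AFRIAT}
\end{equation}
Since $\int(v_j-v_i)\,d\gamma=0$ and $\int\lambda_iR_{ij}\,d\gamma=\int\lambda\bar R_\gamma\,d\mu$, we have
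\begin{equation}\label{chain}
\text{(AFRIAT)}\Longrightarrow\text{(WEIGHTS)}\Longrightarrow\text{lottery-proof}\Longrightarrow\text{efficient}.
\end{equation}
For $n$ individuals and $n$ houses, Ekeland and Galichon's results make these four properties equivalent.

\subsection{The second welfare theorem}

A cycle $i_1,\dots,i_{\ell+1}=i_1$ is \emph{improving} if $R_{i_ki_{k+1}}\le0$ for all $k$, with at least one strict inequality. It is \emph{strict} if all the inequalities are strict. A set with no improving cycle is \emph{cyclically consistent}.

\begin{theorem}\label{welfare}
In any market, the following conditions on an allocation $\mu$ are equivalent:

(i) $\mu$ is efficient.

(ii) Some Borel set of full measure is cyclically consistent.

(iii) There are a bounded Borel function $v$ and a Borel set $Z_0$ of full measure such that, for $i,j\in Z_0$,
\[
R_{ij}\le0\text{ implies }v_j\le v_i,\qquad R_{ij}<0\text{ implies }v_j<v_i.
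\]
\end{theorem}

In (iii), $v_i$ depends only on the house $y_i$, and the condition says that $\mu$ is a no-trade equilibrium at prices $-v$. The proof combines two known tools. One is the countable base construction of utility functions, as in Rader (1963). The other is Proposition 2.1 of Beiglb\"ock, Goldstern, Maresch and Schachermayer (2009), which rests on a theorem of Kellerer: \emph{if $B\subset Z^\ell$ is Borel, then either $B$ has positive mass under some probability measure with all marginals $\mu$, or some $\mu$-null set contains a coordinate of every point of $B$.} We use it as those authors do.

\begin{proof}[Proof of Theorem \ref{welfare}]
Assume (i), and let $B$ be the set of improving cycles of length $\ell$. Suppose $\pi$ has all marginals $\mu$ and $\pi(B)>0$. The average over $k$ of the images of $\pi|_B$ under $(i_k,i_{k+1})$ has equal marginals, bounded by $\mu$, and this trade contradicts (i). Hence a null set meets every cycle in $B$. Removing these sets for all $\ell$ gives (ii).

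Assume (ii). By inner regularity, some $\sigma$-compact set $Z_0$ of full measure is cyclically consistent. Let $O_1,O_2,\dots$ be a base of open sets of $Z$. Let $D_m$ be the set of $i$ for which there is a chain $i=i_1,\dots,i_\ell$ in $Z_0$, with $\ell\ge1$, $i_\ell\in O_m$ and $R_{i_ki_{k+1}}\le0$ for $k<\ell$. Each $D_m$ is $\sigma$-compact, so $v=\sum_m2^{-m}1_{D_m}$ is Borel. Let $i,j\in Z_0$. If $R_{ij}\le0$, then $j\in D_m$ implies $i\in D_m$, so $v_j\le v_i$. If $R_{ij}<0$, choose $O_m\ni i$ with $R_{i'j}<0$ for all $i'\in O_m$. Then $i\in D_m$, while $j\notin D_m$ by cyclical consistency. Thus $v_j<v_i$.

Assume (iii), and let $R\le0$ almost everywhere for a trade $\gamma$. Then $v_j-v_i$ is nonpositive with integral zero. It therefore vanishes almost everywhere, and so does $R$.
\end{proof}

\subsection{An example with linear budgets}

The following example shows that an equilibrium need not be lottery-proof. It uses the classical preference of de Finetti and Fenchel with straight, non-parallel indifference lines. Let $(t,s)$ be uniform on $[0,1]^2$, and take
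\[
c(x,y)=x\cdot y,\qquad x=(2-t,\,1),\qquad y=(s,\;2-2s+t(1+s)).
\]
For $i=(t,s)$ and $j=(t',s')$ one finds $R_{ij}=(t'-t)(1+s')$. Theorem \ref{welfare}(iii) holds with $v=t$.

Let $\rho=9/10$. With probability $1/4$, send an individual at level $t$ to level $\rho t$, with $s'$ uniform on $[1/2,1]$. If $t\le\rho$, send her with probability $1/(4\rho)$ to level $t/\rho$, with $s'$ uniform on $[0,1/2]$. Arrivals and departures balance at each level, and the density of arrivals is at most $1/(2\rho)<1$. Those who stay at a level can therefore fill its remaining houses, at no change in cost. For every $t>0$,
\[
\bar R_\gamma\le\frac{t(1-\rho)}{16}\Big(\frac5{\rho^2}-7\Big)<0.
\]

\subsection{A characterization of the markets where weights exist}

We now consider a general class of markets.

\bigskip
\noindent\textbf{Assumption A.} \emph{$Y=[0,1]^L$, and $\beta$ has a density bounded below by a positive constant. The gradient $\nabla_yc$ exists, is continuous on $X\times Y$, and has positive components.}
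\bigskip

The coordinates are thus disamenities, such as noise or commuting time, and $0$ is the best house. Nothing is assumed about $\alpha$; there may be just two types.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The market \emph{has modulus $\omega$} if, for some $C$ and all $x,y,y'$,
\[
|\nabla_yc(x,y)-\nabla_yc(x,y')|\le C\omega(|y-y'|).
\]
Osgood's condition is
\begin{equation}
\int_0^1\frac{ds}{\omega(s)}=\infty.\tag{OSGOOD}
\end{equation}
It holds in the Lipschitz case $\omega(s)=s$, and also if $\omega(s)=s\log(1/s)$ near $0$. The market has a \emph{common ranking} if all the functions $c(x,\cdot)$ induce the same weak order on $Y$.

\begin{theorem}\label{main}
Suppose that a market satisfies Assumption A and has a modulus satisfying (OSGOOD). The following conditions are equivalent:

(i) Every efficient allocation is lottery-proof.

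(ii) The market has a common ranking.

\noindent If the market has modulus $\omega(s)=s$, they are also equivalent to each of the following:

(iii) Every efficient allocation is a weighted optimum.

(iv) Every efficient allocation satisfies (AFRIAT).
\end{theorem}

\section{Heterogeneous and common rankings}

Assumption A holds throughout this section. We write $U=(0,1)^L$ and $\one=(1,\dots,1)$, and $y\ll z$ means that $y_l<z_l$ for all $l$. For $y\in[0,1)^L$, put
\[
b(y)=\beta\{z:z\gg y\}>0,\qquad p(x,y)=\frac{\nabla_yc(x,y)}{\one\cdot\nabla_yc(x,y)}.
\]
The vector $p(x,y)$ records the marginal rates of substitution of type $x$ at $y$. Define $\tau_x:Y\to[0,1]$ by $c(x,\tau_x(y)\one)=c(x,y)$. This function is continuous, and the ranking is common exactly when $\tau_x$ does not depend on $x$.

A subset of $Y$ is \emph{unordered} if it contains no pair $y\ll z$. Its closure is then unordered too, and meets each line parallel to $\one$ at most once. Unordered sets are therefore $\beta$-null.

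\subsection{Serial dictatorships and their limits}

Fix any sequence of agents, with types in $X$, and any sequence of houses in $Y$, whose empirical distributions converge weakly to $\alpha$ and $\beta$. \emph{Market $n$} consists of the first $n$ of each. Every agent breaks ties by a fixed ordering of the houses, which may depend on the agent.

To \emph{serve} an agent is to give her the best house still available. A \emph{run} serves some of the agents, one after another. If a house $y$ is available at some point in a run, then so is every house $z\gg y$. We shall also use the following standard observation. Let $H\subset H'$ be two sets of available houses. If an agent takes her best house from each, the inclusion persists, because her best house in $H'$ either lies outside $H$ or is also her best house in $H$. It also persists if she takes a house from $H$ only.

The \emph{state} after a run is the pair $(\alpha_n',\beta_n')$ of measures giving mass $1/n$ to each unserved agent and each available house. A \emph{limit state} is a weak limit $(\alpha',\beta')$ of states along a sequence of markets with $n\to\infty$. Its two measures have equal mass, and $\alpha'\le\alpha$, $\beta'\le\beta$. We pass to subsequences freely. Recall that each point in the support of a weak limit is a limit of points in the approximating supports.

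\begin{lemma}\label{limits}
(a) For a limit state, let $K=U\cap\supp\beta'$. Then $\beta'=\beta|_K$, and if $y\in K$, every $z\in U$ with $z\gg y$ belongs to $K$.

(b) Any weak limit $\mu$, as $n\to\infty$, of the empirical allocations of runs that serve everybody is an efficient allocation.
\end{lemma}

\begin{proof}
(a) Let $y\in\supp\beta'$ and $\varepsilon>0$. For large $n$, all houses $z\gg y+\varepsilon\one$ are available. Hence $\beta'=\beta$ on the relatively open set $G=\{z:z\gg y\text{ for some }y\in\supp\beta'\}$, and $G\subset\supp\beta'$. The rest of the support is unordered, and $Y\setminus U$ is null.

(b) The outcome of a run has no strict cycle, since the member of a cycle who is served first envies no other member. Hence $\supp\mu$ has no strict cycle.

Call $i\in\supp\mu$ \emph{regular} if each neighborhood of $i$ contains some $i'\in\supp\mu$ with $y_{i'}\ll y_i$. For a basic open set $O$, consider the points $i\in O\cap\supp\mu$ for which $O$ contains no such $i'$. Their houses form an unordered set. As the base is countable, almost every individual is regular.

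Suppose that regular individuals form an improving cycle, with $R_{i_\ell i_1}<0$. Replace $i_\ell$ by a nearby $i'\in\supp\mu$ with $y_{i'}\ll y_{i_\ell}$. The inequality for the arc leaving this position remains strict, and the one for the arc entering it becomes strict. Repeating this at $i_{\ell-1},\dots,i_2$ produces a strict cycle in $\supp\mu$, which is impossible. Theorem \ref{welfare} now applies.
\end{proof}

\subsection{Contested houses}

Let $y\in[0,1)^L$. A \emph{$y$-run} is a run in which every agent served obtains a house that she strictly prefers to $y$, and which cannot be extended with this property. The agents left unserved are the \emph{claimants} of $y$. Each of them weakly prefers $y$ to all remaining houses. No house $z\gg y$ is taken, so in any limit state of $y$-runs the claimants have mass at least $b(y)$.

\begin{definition}[Contested house]
The point $y$ is \emph{contested} if, for some limit state $(\alpha',\beta')$ of $y$-runs, $p(\cdot,y)$ is not constant on $\supp\alpha'$.
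\end{definition}

\begin{proposition}\label{contested}
If $y^*$ is contested, then some efficient allocation is dominated by a lottery. The lottery can be chosen to strictly benefit almost every individual who strictly prefers $y^*$ to her own house.
\end{proposition}

\begin{proof}
Fix $y^*$-runs converging to a state $(\alpha',\beta')$ as in the definition, and put $S=\supp\alpha'$.

\emph{Step 1: two groups of claimants.} Two types in $S$ have non-proportional gradients at $y^*$. Hence there are a vector $w$ with $|w|_\infty\le1/2$, a number $\theta>0$, and open sets $N_0,N_1\subset X$ of positive $\alpha'$-mass such that
\[
(-1)^k\,p(x,y^*)\cdot w\ge\theta\qquad\text{for }x\in\overline N_k.
\]
The index of $N_k$ will be read modulo $2$. Consider the compact sets
\[
W_\eta=\{y:c(x,y)\le c(x,y^*)+\eta\text{ for some }x\in S\},
\]
which decrease to $W_0$ as $\eta\downarrow0$. We have $c(x,y)\ge c(x,y^*)$ for $x\in S$ and $y\in\supp\beta'$. So $W_0\cap\supp\beta'$ is unordered, and $\beta'(W_0)=0$. Fix any $\eta>0$ small enough that
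\begin{equation}\label{slack}
\beta'(W_\eta)<\min\{\alpha'(N_0),\alpha'(N_1)\}.
\end{equation}
Intersect $N_0$ and $N_1$ with a small open neighborhood of $S$, which does not affect (\ref{slack}). By uniform continuity we may then choose a neighborhood $O$ of $y^*$ such that
\begin{equation}\label{near}
x\in N_0\cup N_1,\ z\in O\text{ and }c(x,y)\le c(x,z)\quad\text{imply}\quad y\in W_\eta.
\end{equation}

\emph{Step 2: a chain of cubes.} Put $d_k=\one+(-1)^kw$. Let $Q_k$ be the open cube of side $k^{-3}$ centered at
\[
y^*+\sum_{m\ge k}m^{-2}d_m.
\]
For large $k$ we have $Q_k\subset O\cap U$ and $y^*\ll Q_{k+1}\ll Q_k$. If $y\in Q_k$, $y'\in Q_{k+1}$ and $y''\in Q_{k-1}$, then $k^2(y-y')=d_k+o(1)$ and $k^2(y''-y)=d_{k-1}+o(1)$, uniformly. For $x\in\overline N_k$ we have $p(x,y^*)\cdot d_k\ge1+\theta$ and $p(x,y^*)\cdot d_{k-1}\le1-\theta$. Put $\sigma(x)=\one\cdot\nabla_yc(x,y^*)$, which is bounded away from zero. Uniform continuity of the gradient gives, for large $k$ and all $x\in\overline N_k$,
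\begin{equation}\label{gain}
\begin{aligned}
c(x,y)-c(x,y')&\ge(1+\theta/2)\,\sigma(x)k^{-2},\\
c(x,y'')-c(x,y)&\le\sigma(x)k^{-2}.
\end{aligned}
\end{equation}
Keep only the cubes with $k\ge k_0$, where $k_0$ is large enough for all these properties.

\emph{Step 3: the allocation.} After the $y^*$-run in market $n$, all houses in the cubes are available. Continue as follows. As long as some cube contains an available house, let $k$ be the largest index of such a cube, and serve an agent with type in $N_k$. By (\ref{near}) she takes a house in $W_\eta$. By (\ref{slack}), for large $n$ each group starts with more agents than there are available houses in $W_\eta$, so neither group runs out. The agent cannot take a house in a cube of larger index, since none is left. She does not take one in a cube of smaller index, since it would be worse. Thus every house in $Q_k$ goes to a type in $N_k$.

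Serve the remaining agents in any order, and let $\mu$ be a weak limit of the outcomes. It is efficient by Lemma \ref{limits}, and it gives no mass to the open sets $(X\setminus\overline N_k)\times Q_k$.

\emph{Step 4: the lottery.} Let $\nu_k$ be $\mu$ conditioned on $X\times Q_k$. Put $f_k=\varepsilon(1+\theta/4)^{-k}$ for $k\ge k_0$, and $f_{k_0-1}=0$. Since $\beta(Q_k)$ is at least a positive multiple of $k^{-3L}$, we can choose $\varepsilon>0$ so that $f_{k-1}+f_k\le\beta(Q_k)$ for all $k\ge k_0$. Then
\[
\gamma=\sum_{k\ge k_0}f_k\,(\nu_k\otimes\nu_{k+1}+\nu_{k+1}\otimes\nu_k)
\]
defines a trade. It affects only the owners of houses in the cubes. By (\ref{gain}), for almost every $i\in X\times Q_k$,
\[
\beta(Q_k)\bar R_\gamma(i)\le\frac{\sigma(x_i)}{k^2}\big(f_{k-1}-(1+\theta/2)f_k\big)\le-\frac{\theta\sigma(x_i)f_k}{4k^2}.
\]
These individuals therefore gain at least some $g_k>0$, and $\mu$ is dominated by a lottery.

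To spread the gain, let $E_k$ be the set of individuals who strictly prefer every point of $\overline Q_k$ to their own house. For small $t_k>0$, the measure $\gamma_k=t_k(\mu|_{E_k}\otimes\nu_k+\nu_k\otimes\mu|_{E_k})$ defines a trade. It strictly benefits $E_k$, costs the owners in $Q_k$ less than $g_k$, and affects nobody else. The mixture of trades $\frac12\gamma+\sum_{k\ge k_0}2^{k_0-k-2}\gamma_k$ hurts nobody and strictly benefits $\bigcup_kE_k$, up to null sets. This union contains everybody who strictly prefers $y^*$ to her house.
\end{proof}

\subsection{Markets with no contested house}

Two types who disagree about a house need not be able to claim it together, since one of them may always find something better elsewhere. The next result shows that, under (OSGOOD), any disagreement nevertheless produces a contested house somewhere.

We use the uniqueness theorem of Osgood (1898): \emph{if $G$ is continuous and locally satisfies $|G(t,u)-G(t,u')|\le C\omega(|u-u'|)$, where $\omega$ satisfies (OSGOOD), then two solutions of $u'=G(t,u)$ on an interval coincide as soon as they agree at one point.}

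\begin{proposition}\label{rigid}
If the market has a modulus satisfying (OSGOOD) and no point of $U$ is contested, then it has a common ranking.
\end{proposition}

\begin{proof}
We may assume $L\ge2$.

\emph{Step 1: the claimants of $y\in U$ determine one vector $q(y)$.} In each limit state of $y$-runs, $p(\cdot,y)$ takes a single value on $\supp\alpha'$. We show that this value does not depend on the limit state. It belongs to the finite set $P$ of atoms of mass at least $b(y)$ of the law of $p(\cdot,y)$ under $\alpha$. By compactness, the mean of $p(\cdot,y)$ over the claimants in market $n$ is within $o(1)$ of $P$, uniformly over $y$-runs.

Every ordering of the agents gives a $y$-run, by skipping those who do not strictly prefer any available house to $y$. Every $y$-run arises in this way. Adding one house changes the set of skipped agents by at most one member. Indeed, the two executions make the same choices until somebody takes the extra house. In the execution without it, she either takes another house, which becomes the new extra one, or is skipped, after which the executions coincide. Deleting or inserting one agent likewise changes the set by at most one member.

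Consequently, moving one agent within the ordering, or passing from market $n$ to market $n+1$, changes the mean by $O(1/n)$. These moves connect all orderings of all markets with $n\ge n_0$. For large $n_0$, all the means are therefore near the same point of $P$. We call this point $q(y)$.

\emph{Step 2: regularity of $q$.} If $y'\ll y$, every $y'$-run extends to a $y$-run, and the claimants of $y$ are then among those of $y'$. In the limit we find one type $x$ with $q(y')=p(x,y')$ and $q(y)=p(x,y)$. Hence $|q(y)-q(y')|\le C\omega(|y-y'|)$ for a constant $C$. For arbitrary $y,y'\in U$, compare both with $\max(y,y')+\varepsilon\one$, the maximum being coordinatewise, and let $\varepsilon\downarrow0$. The same bound follows with $2C$.

\emph{Step 3: adapted sets.} Let $K$ be a nonempty, proper, relatively closed subset of $U$ such that $y\in K$ and $y\ll z\in U$ imply $z\in K$. Write $\partial K$ for its boundary in $U$. Call $K$ \emph{adapted} if each $y\in\partial K$ minimizes over $K$ the cost of some type $x$ with $p(x,y)=q(y)$. We claim that two adapted sets with a common boundary point are equal.

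The coordinates $\log(y_l/(1-y_l))$ identify $U$ with $\mathbb R^L$ and preserve $\ll$. In these coordinates,
\[
K=\{s+t\one:s\perp\one,\ t\ge\phi(s)\},
\]
where $\phi$ is finite and $|\phi(s)-\phi(s')|\le|s-s'|_\infty$. Wherever $\phi$ is differentiable, the first-order condition for the minimum gives
\[
\nabla\phi(s)=F(s,\phi(s)).
\]
Here $F$ is the projection of $-\tilde q/(\one\cdot\tilde q)$ onto $\one^\perp$, with $\tilde q_l=y_l(1-y_l)q_l(y)$. The function $F$ does not depend on $K$, and by Step 2 it locally has a multiple of $\omega$ as a modulus of continuity. The gradient of the Lipschitz function $\phi$ thus agrees almost everywhere with a continuous function. So $\phi$ is $C^1$ and the equation holds everywhere. Osgood's theorem, applied along lines through the common point, proves the claim.

\emph{Step 4: limit states give adapted sets.} Take a limit state of arbitrary runs, with mass strictly between $0$ and $1$, and let $K$ be as in Lemma \ref{limits}. Let $y\in\partial K$, and let $y'\in U$ satisfy $y'\ll y$. The box $B=\{z:y'\ll z\ll y\}$ is disjoint from $K$, so the runs take $n(\beta(B)+o(1))$ houses from it.

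Replay each run in the same order, skipping every agent who does not strictly prefer an available house to $y'$. At each turn, the available set in the replay contains the one in the original run. Each skipped agent therefore weakly prefers $y'$ to all houses left at the end of the original run. The replay takes no house in $B$, so it skips at least $n(\beta(B)+o(1))$ agents. When the replay is extended to a $y'$-run, these agents are claimants. Their limit distribution is nonzero, and any $x$ in its support satisfies
\[
p(x,y')=q(y'),\qquad c(x,y')\le c(x,z)\text{ for all }z\in K.
\]
Letting $y'\to y$ and using the compactness of $X$ shows that $K$ is adapted.

\emph{Step 5: conclusion.} Fix $y\in U$ and $x\in X$. Let $N$ be an open neighborhood of $x$, and let $0<m<\min\{\alpha(N),b(y)\}$. In a large market $n$, set aside $\lfloor mn\rfloor$ agents with types in $N$. Serve the others until a house $z\gg y$ is first taken; this must happen because $m<b(y)$. At that moment all houses $z\ll y$ are gone, and all but one of the houses $z\gg y$ remain. Then serve the agents set aside.

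In the limit, the states before and after this second part give adapted sets $K\supset K'$ with $y\in\partial K$ and $\beta(K\setminus K')=m$. By Step 3, $K$ is the only adapted set with $y$ on its boundary, and we denote it by $K_y$. Since $K'\subsetneq K$, Step 3 also gives $y\notin K'$. Hence, for large $n$, one of the agents set aside takes a house $z\gg y$. She prefers $y$ to every house left at the end. In the limit we obtain $x'\in\overline N$ with $c(x',y)\le c(x',\cdot)$ on $K'$, so that
\[
\beta\{z\in K_y:c(x',z)<c(x',y)\}\le m.
\]
Let $N$ shrink to $x$ and let $m\to0$. By Fatou's lemma, the set $\{z\in K_y:c(x,z)<c(x,y)\}$ is null. It is relatively open in $K_y$, which is the support of $\beta|_{K_y}$ in $U$, so it is empty.

Thus $y$ minimizes the cost of every type over $K_y$. The same holds for each $z\in\partial K_y$, because $K_z=K_y$. Every point of $U\setminus K_y$ is $\ll$ some point of $\partial K_y$. Therefore
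\[
K_y=\{z\in U:c(x,z)\ge c(x,y)\}\qquad\text{for every }x\in X.
\]
The functions $\tau_x$ thus agree on $U$, and by continuity on $Y$.
\end{proof}

\subsection{Markets with a common ranking}

It remains to treat the positive case. We solve Afriat's inequalities up to an arbitrarily small error, while keeping the multipliers away from zero. The choice of a test function adapted to the modulus is in the spirit of Yamada and Watanabe (1971).

\begin{proposition}\label{common}
Suppose that the market has a common ranking and modulus $\omega$. If (OSGOOD) holds, every allocation is lottery-proof. If $\omega(s)=s$, every allocation satisfies (AFRIAT).
\end{proposition}

\begin{proof}
Write $\tau$ for the common function $\tau_x$, and put $t_i=\tau(y_i)$ and $a(x,t)=\frac{d}{dt}c(x,t\one)>0$. For some multiple $\Omega$ of $\omega$,
\[
|\log a(x,t)-\log a(x,s)|\le\Omega(|t-s|).
\]
Given a $C^1$ function $V$ on $[0,1]$ with $V'>0$, set $v_i=V(t_i)$ and $\lambda_i=V'(t_i)/a(x_i,t_i)$. Then
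\begin{equation}\label{D}
v_j-v_i-\lambda_iR_{ij}=\int_{t_i}^{t_j}D(s)\,ds,\qquad D(s)=V'(s)-\lambda_ia(x_i,s).
\end{equation}
If $\Omega(s)=Cs$, make the classical choice $V'(t)=e^{-Ct}$. Then $D\le0$ to the right of $t_i$ and $D\ge0$ to its left, which gives (AFRIAT).

Now assume (OSGOOD), and take $\eta>0$ with $\Omega(\eta)\le1/2$. The equation
\[
\int_{h(t)}^\eta\frac{ds}{\Omega(s)}=1-t
\]
defines an increasing function $h:[0,1]\to(0,\eta]$ with $h'=\Omega(h)\le1/2$. Take $V'=\eta/h$. This function is decreasing and at least $1$. Since $\Omega(s)/s$ is nonincreasing, $t'-t\ge h(t')$ implies
\begin{equation}\label{far}
\log\frac{V'(t)}{V'(t')}=\int_t^{t'}\frac{\Omega(h)}{h}\ge(t'-t)\frac{\Omega(h(t'))}{h(t')}\ge\Omega(t'-t).
\end{equation}
Fix $i$ and put $t=t_i$. If $s\ge t+2h(t)$, then $h(s)\le h(t)+(s-t)/2\le s-t$, so (\ref{far}) gives $D(s)\le0$. If $s\le t-h(t)$, it gives $D(s)\ge0$. For $t\le s\le t+2h(t)$ we have $D(s)\le V'(t)$. For $t-h(t)\le s\le t$ we have $-D(s)\le(e^{1/2}-1)V'(t)\le V'(t)$. As $h(t)V'(t)=\eta$, equation (\ref{D}) yields
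\[
v_j-v_i\le\lambda_iR_{ij}+2\eta,\qquad\lambda_i\ge1/\max a.
\]
If a trade has $\bar R_\gamma\le0$ almost everywhere, then
\[
0\le\int\lambda\bar R_\gamma\,d\mu+2\eta\le\frac1{\max a}\int R\,d\gamma+2\eta.
\]
Letting $\eta\to0$ gives $\int R\,d\gamma\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{contested} and \ref{rigid} show that (i) implies (ii). Proposition \ref{common} shows that (ii) implies (i), and also (iv) in the Lipschitz case. By (\ref{chain}), (iv) implies (iii), which implies (i).
\end{proof}

\section{Sharpness and extent of the failure}

\subsection{The two regularity thresholds}

A single family of markets shows that neither condition on the modulus in Theorem \ref{main} can be weakened.

\begin{theorem}\label{sharp}
Let $\omega$ be any modulus. There is a market satisfying Assumption A, with $L=1$, modulus $\omega$ and a common ranking, and an efficient allocation in it, such that:

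(i) If (OSGOOD) fails, a lottery makes almost every individual strictly better off.

(ii) If $\omega(s)/s$ is unbounded, the allocation is not a weighted optimum.
\end{theorem}

For $\omega(s)=s\log(1/s)$ near $0$, this allocation has no weights but is lottery-proof by Proposition \ref{common}. Domination by a lottery is thus strictly stronger than the absence of weights.

\begin{proof}
Let $\alpha$ and $\beta$ be uniform on $[0,1]$, give house $t$ to type $t$, and put
\[
c(x,y)=\int_x^y\big(1+\omega(\max\{x-s,0\})\big)\,ds.
\]
The market has modulus $\omega$ because $\omega$ is subadditive. The allocation is efficient by Theorem \ref{welfare}, with $v_i=y_i$. Moving from $t$ to $t+s$ costs $s$. By concavity, moving from $t$ to $t-s$ saves at least $s(1+\omega(s)/2)$.

(i) Define $h$ on $[0,1]$ by $\int_0^{h(t)}ds/\omega(s)=\kappa t$, where $0<\kappa\le1/25$ is small enough that $h'=\kappa\omega(h)\le1/2$. Then $h$ is convex, $h(0)=0$, and $h(t)>0$ for $t>0$. Put $T(t)=t-h(t)$. For each $t$, let a mass $dt/4$ of owners of $t$ swap houses with the same mass of owners of $T(t)$. Individual $t$ moves to $T(t)$ with probability $1/4$. If $t=T(r)$ for some $r$, she also moves to $r$ with probability $1/(4(1-u))\le1/2$, where $u=h'(r)$. This defines a trade.

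Her expected saving from the first move is at least $\frac14h(t)(1+\omega(h(t))/2)$. For the second move, convexity gives $h(t)\ge(1-u)h(r)$. Hence $h(r)\le2h(t)$ and $u\le2\kappa\omega(h(t))$. Her expected loss is at most
\[
\frac{h(t)}{4(1-u)^2}\le\frac{h(t)}4(1+6u)\le\frac{h(t)}4\big(1+12\kappa\omega(h(t))\big).
\]
This is smaller than the saving whenever $t>0$.

(ii) Suppose that $\lambda$ satisfies (WEIGHTS). For any Borel set $E\subset[0,1-s]$, half of the owners of each $t\in E$ can swap with owners of $t+s$. It follows that $\lambda(t)\ge(1+\omega(s)/2)\lambda(t+s)$ for almost every $t\le1-s$. Taking $s=1/(2k)$ and iterating, we get
\[
\lambda(t)\ge\big(1+\tfrac12\omega(1/(2k))\big)^k\,\lambda(t+1/2)
\]
for almost every $t\le1/2$ and all $k$. The factor tends to infinity, which contradicts $0<\lambda<\infty$.
\end{proof}

\subsection{Dominated equilibria near every efficient allocation}

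When tastes already differ at the best house, no region of the Pareto frontier is free of dominated equilibria. No condition on the modulus is needed here.

\begin{theorem}\label{dense}
Suppose that Assumption A holds and that $p(\cdot,0)$ is not constant on $X$. For every efficient allocation $\mu$ and every $\delta>0$, there is an efficient allocation $\mu'$ such that:

(i) A lottery makes almost every individual strictly better off than in $\mu'$.

(ii) There is a random triple $(x,y,y')$, where $(x,y)$ has law $\mu$ and $(x,y')$ has law $\mu'$, such that $|c(x,y)-c(x,y')|\le\delta$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $Z_0$ and $v$ from Theorem \ref{welfare}. Build the finite markets from a sequence of individuals in $Z_0$ whose empirical distributions converge to $\mu$, and let each break ties in favor of her own house. Serving them in order of increasing $v$ gives everybody her own house. Call this the old run.

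Every $0$-run is empty, so $0$ is contested. Apply the construction of Proposition \ref{contested} at $y^*=0$, with $\eta$ so small that $\beta(W_\eta)<\varepsilon$, where $\varepsilon$ will be chosen below. For large $n$, fewer than $\varepsilon n$ agents are used to fill the cubes. Serve the others in the old order, and call the result the new run. A limit $\mu'$ of the new runs is efficient. It satisfies (i), because every type strictly prefers $0$ to any other house.

Consider also an auxiliary run, which starts with all the houses and serves, in the old order, only the agents not used to fill the cubes. At the turn of such an agent, the auxiliary available set contains both the old one and the new one, and exceeds each by fewer than $\varepsilon n$ houses.

Fix $r\in(0,1)$. If $\varepsilon$ is small enough, then for large $n$ every open cube of side $r$ in $Y$ contains more than $\varepsilon n$ houses, since it contains a cell of a fixed finite grid. Suppose that an agent of type $x$ takes $z\in[0,1-r]^L$ in the auxiliary run. All houses in $z+(0,r)^L$ are then available in that run, so at least one of them is available at her turn in each of the other two. Her old and new costs both lie between $c(x,z)$ and $c(x,z+r\one)$.

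The fraction of agents not covered by this argument is at most $\varepsilon+\beta(Y\setminus[0,1-r]^L)+o(1)$. Choose $r$ small, then $\varepsilon$ small. A weak limit of the joint distributions of type, old house and new house satisfies (ii).
\end{proof}

\section{Concluding remarks}

We close with three remarks.

First, Theorem \ref{dense} has a dual reading in revealed preference. Take any distribution of prices with compact support in the open positive orthant, not concentrated on a ray, and any distribution of bundles on $[0,1]^L$ with a density bounded away from zero. They are the marginals of a data set which is cyclically consistent on a set of full measure, yet in which a random exchange of bundles strictly lowers expected expenditure at almost every observation.

Second, the failure cannot be repaired by asking only for approximate optimality with weights bounded below. If a lottery hurts nobody and has total gain $g>0$, then it lowers the weighted cost by at least $g$ for every integrable weight $\lambda\ge1$.

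Last, we have not estimated how large $g$ can be in a given market, and our construction may yield a small gain. We also do not know whether different rankings always produce a dominated equilibrium under Assumption A alone. In that direction, Osgood's condition is used only for the uniqueness of adapted sets in Proposition \ref{rigid}.

\end{document}
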